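# A Short Proof of Exact Recovery with Clustered Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

When the columns of a dictionary form tight clusters, $\ell_1$ minimization can miss the sparsest representation of a signal. The main recovery theorem of Wipf and Wu [10] says that a reweighted $\ell_1$ method, derived from empirical Bayesian (Type II) estimation, still finds it exactly. We give a short, self-contained proof by collapsing each cluster to a point. In the collapsed dictionary, a two-line calculation shows that the weights on inactive clusters exceed those on active ones. This gap persists for tight clusters by compactness, and the exponent in the weights amplifies it until recovery is forced. No perturbation estimate or earlier recovery theorem is needed. The proof gives explicit values for both algorithm parameters and shows that one reweighting suffices. Small examples show that the dependencies among the parameters cannot be removed.

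## 1 Introduction

Consider the noiseless linear model

$$y=\Phi x_0, \tag{1}$$

where $\Phi\in\mathbb R^{n\times m}$ has columns $\phi_1,\dots,\phi_m$ of unit $\ell_2$ norm and $x_0$ is an unknown sparse vector. Reweighted $\ell_1$ minimization [2] estimates $x_0$ by starting from $w^{(0)}=\mathbf 1$ and iterating

$$x^{(\ell+1)}\in\arg\min_{x:\ \Phi x=y}\ \sum_i w_i^{(\ell)}|x_i|, \tag{2}$$

with new weights computed from each iterate. Type II estimation leads to weights that depend on the dictionary and on all coefficients jointly [9]. The family studied in [10] is

$$w_i^{(\ell)}=u_i\big(x^{(\ell)}\big)^q,\qquad u_i(x)\triangleq\phi_i^T\Sigma^{-1}\phi_i,\qquad \Sigma\triangleq\alpha I+\sum_j x_j^2\,\phi_j\phi_j^T, \tag{3}$$

with parameters $\alpha>0$ and $q\ge1$.

Experiments in [8] showed that Type II weights cope well with clustered columns, and [10, Theorem 2] gives the corresponding exact recovery guarantee. The underlying picture is to find the active clusters first and resolve their coefficients afterwards. That picture is not new here. It is used to analyze an adaptive thresholding algorithm in [11], and [4] observes numerically that Type II weights split into a low group and a high group along cluster lines. A condition that coefficients not cancel within clusters also arises for the cluster representative Lasso [1].

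Our contribution is a proof in which the weights are estimated only for clusters of width zero. The original proof is in a supplementary file that is absent from the arXiv version of [10] and was not available to us, so we cannot offer a line-by-line comparison. We know of no other proof.

Section 2 describes the model and its collapsed form. Section 3 states the recovery theorem, and Section 4 shows why its quantifiers come in the order they do. Complete proofs are in the supplementary material at the end.

## 2 Collapsed View of the Clustered Dictionary Model

**Definition 1** (*Clustered dictionary model* [10]). Let $A=[a_1,\dots,a_p]$ be a dictionary of unit vectors spanning $\mathbb R^n$, such that every $b$ with at most $d$ nonzero entries is the unique minimizer of $\|b'\|_1$ subject to $Ab'=Ab$. Partition $\{1,\dots,m\}$ into clusters $C_1,\dots,C_p$ of sizes $m_k\ge1$. A dictionary $\Phi$ with unit columns is *$\epsilon$-clustered* if $\|\phi_i-a_k\|_2\le\epsilon$ whenever $i\in C_k$, and every $n\times n$ submatrix of $\Phi$ is invertible.

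This makes two conventions of [10] explicit. The first is that each cluster lies at the column it replaces. Its width is measured in [10] by pairwise angles, and a small angle bound gives our distance bound whenever $a_k$ is a member or a normalized average of the cluster. The second is that a dictionary spans the signal space. Section 4 shows that the theorem would be false otherwise.

***Cluster sums***: Define $S\in\mathbb R^{p\times m}$ by $(Sx)_k=\sum_{i\in C_k}x_i$, and put $s\triangleq Sx_0$. Let $\Omega$ be the set of *active* clusters, those on which $x_0$ is not identically zero, and let $T\triangleq\bigcup_{k\in\Omega}C_k$. The hypotheses of [10, Theorem 2] are

$$|\Omega|\le d,\qquad |T|\le n,\qquad s_k\ne0\ \text{ for all }k\in\Omega. \tag{4}$$

If no cluster is active then $x_0=0$, and if all are active then $\Phi$ is invertible. Recovery is trivial in both cases, so we exclude them.

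***The collapsed dictionary***: As $\epsilon\to0$, the dictionary $\Phi$ tends to $B\triangleq AS$, which consists of $m_k$ copies of each $a_k$. The weights for $B$ are controlled by

$$\mu\triangleq\min_{k\in\Omega}\frac{s_k^2}{m_k},\qquad \rho\triangleq\min_{k\notin\Omega}\operatorname{dist}(a_k,V)^2,\qquad\text{where } V\triangleq\operatorname{span}\{a_k:k\in\Omega\}. \tag{5}$$

By (4), $\mu>0$. Also $\rho>0$. Otherwise $Ae_k=Ab$ for some $k\notin\Omega$ and some $b$ supported on $\Omega$, and the distinct $d$-sparse vectors $e_k$ and $b$ would each be the unique solution of the same $\ell_1$ problem.

## 3 Exact Recovery

Let $\Phi_T$ be the submatrix with columns in $T$. It has full column rank because $|T|\le n$. Write $\Phi_T^\dagger$ for its pseudoinverse and set

$$L(\Phi)\triangleq\max_{j\notin T}\|\Phi_T^\dagger\phi_j\|_1. \tag{6}$$

**Theorem 1.** Fix $A$, the clusters, and a vector $x_0$ satisfying (4). Let $\alpha_0\triangleq\rho\mu/2$, and let $\alpha_1\in(0,\alpha_0]$ be arbitrarily small. There is an $\epsilon_0>0$ such that the following holds for every $\epsilon$-clustered $\Phi$ with $\epsilon\le\epsilon_0$. For every $\alpha\in[\alpha_1,\alpha_0]$ and every $q\ge1$ with $2^q>L(\Phi)$, the iteration (2)–(3) satisfies

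$$x^{(\ell)}=x_0\qquad\text{for all }\ell\ge2,$$

however ties are broken in the first step.

Theorem 1 contains [10, Theorem 2], which asserts recovery under (4) for sufficiently small $\epsilon$, with some $q\ge1$ and a sufficiently small $\alpha$. In addition, it identifies admissible parameters and the number of iterations. As in the statement in [10], no value is given for $\epsilon_0$.

The proof has three steps:

1. For the collapsed dictionary, $u_i<1/\mu$ on active clusters and $u_i\ge\rho/\alpha$ on inactive ones.
2. The resulting factor of two survives for small $\epsilon$.
3. A factor of $2^q>L(\Phi)$ between the weights forces recovery.

The second step uses the standard device of passing to a limit of minimizers against a feasible competitor [6]. The third is the familiar null space argument for weighted $\ell_1$ minimization (compare [3, 5]), and $L(\Phi)$ is the quantity in Tropp's exact recovery condition $L<1$ [7]. Both steps are proved in full below.

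This ordering is what keeps the proof short. The matrix $\Phi_T$ can be arbitrarily ill conditioned, but its conditioning enters only after the limit argument is finished, and it is absorbed by $q$. No rate of convergence is therefore needed.

## 4 Choosing the Parameters $\alpha$ and $q$

In Theorem 1, a smaller $\alpha$ may require tighter clusters, $q$ depends on $\Phi$, and $\epsilon_0$ depends on $x_0$. The wording of [10] leaves these dependencies open. The next result, which is not used to prove Theorem 1, shows that each is necessary, as is the spanning convention.

**Theorem 2.** In each setting below there are $\epsilon$-clustered dictionaries, with $\epsilon$ arbitrarily small, for which $x_0$ satisfies (4) and is the unique sparsest solution of (1), yet no iterate equals $x_0$. The matrix $A$ and the clusters are fixed as $\epsilon\to0$, and so is $x_0$ except in (c).

- **(a)** Failure occurs for all $q\ge1$ and all $\alpha$ below a positive threshold depending on $\Phi$.
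- **(b)** For any prescribed $Q\ge1$, failure occurs for all $q\in[1,Q]$ and all $\alpha>0$.
- **(c)** If $x_0$ may depend on $\Phi$, failure occurs for all $q\ge1$ and all $\alpha>0$.
- **(d)** If $A$ need not span $\mathbb R^n$, failure occurs for all $q\ge1$ and all $\alpha>0$.

By (a), "$\alpha$ sufficiently small" cannot mean that $\alpha$ may tend to zero with the dictionary held fixed. By (b), no single exponent serves all tightly clustered dictionaries.

## 5 Conclusion

Recovery with clustered dictionaries follows from a strict inequality between weights for a dictionary with repeated columns. Continuity carries the inequality to nearby dictionaries, and the exponent $q$ turns it into exact recovery after one reweighting.

## Supplementary Material

### A. Proof of Theorem 1

For a given dictionary and $\alpha$, say that $x$ *separates* if $u_j(x)>2u_i(x)$ for all $i\in T$ and $j\notin T$. For $\alpha>0$ this is an open condition on $(\Phi,\alpha,x)$.

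***Step 1: For the dictionary $B$ and $0<\alpha\le\alpha_0$, every $x$ supported on $T$ with $Sx=s$ separates.***

Here $\Sigma=\alpha I+\sum_{k\in\Omega}\gamma_k a_ka_k^T$, where $\gamma_k=\sum_{i\in C_k}x_i^2\ge s_k^2/m_k\ge\mu$. Thus $\Sigma\succeq\alpha I+\mu a_ka_k^T$ for each $k\in\Omega$. Moreover, $\Sigma$ preserves $V$ and equals $\alpha I$ on $V^\perp$. These two facts give, respectively,

$$a_k^T\Sigma^{-1}a_k\le\frac1{\alpha+\mu}<\frac1\mu\quad(k\in\Omega),\qquad\quad a_k^T\Sigma^{-1}a_k\ge\frac\rho\alpha\ge\frac2\mu\quad(k\notin\Omega).$$

***Step 2: For small $\epsilon$ and all $\alpha\in[\alpha_1,\alpha_0]$, both $x_0$ and every possible first iterate separate.***

Suppose not. Then there are non-separating triples $(\Phi^r,\alpha^r,x^r)$, indexed by $r$, with $\Phi^r\to B$. After passing to a subsequence, either every $x^r$ equals $x_0$, or every $x^r$ minimizes $\|x\|_1$ subject to $\Phi^rx=\Phi^rx_0$. Since $\|x^r\|_1\le\|x_0\|_1$, we may also assume that $x^r\to\bar x$ and that $\alpha^r$ converges in $[\alpha_1,\alpha_0]$.

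It suffices to show that $\bar x$ is supported on $T$ and $S\bar x=s$, since Step 1 and openness then give a contradiction. In the first case this is clear.

In the second case, put $z_i=s_k/m_k$ for $i\in C_k$, so that $Bz=Bx_0$ and $\|z\|_1=\|s\|_1$. The vectors

$$z+(\Phi^r)^T\big(\Phi^r(\Phi^r)^T\big)^{-1}\Phi^r(x_0-z)$$

are feasible. They tend to $z$, because $B$ has full row rank and $B(x_0-z)=0$. Minimality of $x^r$ therefore gives

$$\|S\bar x\|_1\le\|\bar x\|_1\le\|s\|_1 .$$

In the limit the constraint reads $A(S\bar x)=As$. Since $s$ is $d$-sparse, Definition 1 forces $S\bar x=s$. Then $\|\bar x_T\|_1\ge\|s\|_1\ge\|\bar x\|_1$, so $\bar x$ vanishes off $T$.

***Step 3: If $x$ separates and $2^q>L=L(\Phi)$, the iterate following $x$ is $x_0$.***

Let $w_i=u_i(x)^q$ and $W=\max_{i\in T}w_i>0$, so that $w_j>2^qW$ for $j\notin T$. Any nonzero $v\in\ker\Phi$ satisfies $v_T=-\sum_{j\notin T}v_j\Phi_T^\dagger\phi_j$. Hence $v_{T^c}\neq0$ and $\|v_T\|_1\le L\|v_{T^c}\|_1$. As $x_0$ vanishes off $T$,

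$$\sum_i w_i|x_{0,i}+v_i|-\sum_i w_i|x_{0,i}|\ \ge\ 2^qW\|v_{T^c}\|_1-W\|v_T\|_1\ \ge\ W(2^q-L)\|v_{T^c}\|_1\ >\ 0 .$$

So $x_0$ is the unique minimizer.

By Step 2, Step 3 applies to $x^{(1)}$ and gives $x^{(2)}=x_0$. It also applies to $x_0$, so all later iterates equal $x_0$. $\qquad\blacksquare$

### B. Proof of Theorem 2

In each example $d=1$, $0<t<1/2$, and $\epsilon=O(t)$. We exhibit a vector $z\ne x_0$ that is the unique minimizer in (2) both for unit weights and for the weights computed from $z$. Every iterate then equals $z$.

For (a)–(c) the dictionary has the form $\Phi=[I,\Psi]$, and $z=(y,0)$. Given positive weights, put $h_i=w_i\operatorname{sign}(y_i)$ for $i\le n$, with $\operatorname{sign}(0)=0$. The cost of $z$ is $h^Ty$, while a feasible vector $(y-\Psi b,\,b)$ costs at least $h^T(y-\Psi b)+\sum_jw_{n+j}|b_j|$. So $z$ is the unique minimizer provided that

$$|h^T\psi_j|<w_{n+j}\quad\text{for every column }\psi_j\text{ of }\Psi. \tag{7}$$

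***Parts (a) and (b)***: Take $A=I_4$ and $0<\delta\le t^2/2$. Add to the cluster of $e_1$ the two columns

$$\psi_\pm=(c,\ \delta\pm t,\ \delta\mp t,\ \pm t)^T,\qquad c=\sqrt{1-2\delta^2-3t^2}.$$

Note that $\delta<c<1-t^2$. All entries and all $2\times2$ minors of $\Psi$ are nonzero, so any four columns of $\Phi$ are independent. The vector $x_0=(0,0,0,0,\frac12,\frac12)^T$ is therefore the unique sparsest representation of $y=(c,\delta,\delta,0)^T$, and it satisfies (4).

For unit weights, $h^T\psi_\pm=c+2\delta<1$, so (7) holds. At $z$ the matrix $\Sigma$ is diagonal, and

$$u_1=\frac1{\alpha+c^2}\ \le\ u_2=u_3=\frac1{\alpha+\delta^2}\ \le\ u_4=\frac1\alpha,\qquad u_\pm=c^2u_1+2(\delta^2+t^2)u_2+t^2u_4 .$$

The last expression is a convex combination, so $u_\pm\ge u_1$ and $u_\pm\ge t^2u_4\ge t^2u_2$. Consequently

$$0<\frac{h^T\psi_\pm}{w_\pm}\le c+2\delta\left(\frac{u_2}{u_\pm}\right)^q. \tag{8}$$

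If $\alpha\le t^2\delta^2$, then $u_\pm\ge t^2/\alpha\ge\delta^{-2}\ge u_2$. The right side of (8) is then at most $c+2\delta<1$ for every $q$, which proves (a).

If $\delta=t^{2Q+2}/2$ and $q\le Q$, the right side of (8) is at most $c+2\delta t^{-2q}\le c+t^2<1$ for every $\alpha$. This proves (b).

***Part (c)***: Take $A=I_3$ and add $\psi=(c,t,t)^T$, with $c=\sqrt{1-2t^2}$, to the cluster of $e_1$. Any three columns are independent. Let $x_0=(-c-t,0,0,1)^T$, whose cluster sum $1-c-t$ is negative. Then $y=(-t,t,t)^T$. The feasible vectors are $(-t-bc,\ t-bt,\ t-bt,\ b)^T$ for $b\in\mathbb R$, and $x_0$ is the unique sparsest among them.

At $z$ we have $\Sigma=(\alpha+t^2)I$, so all weights are equal, as they are initially. In both cases (7) reduces to $|2t-c|<1$, which holds.

***Part (d)***: In $\mathbb R^3$ take $A=[e_1,e_2]$, with clusters

$$\phi_{1,2}=\big(\sqrt{1-t^2},\,0,\,\pm t\big)^T,\qquad \phi_{3,4}=\big(0,\,\sqrt{1-4t^2},\,\pm2t\big)^T.$$

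The kernel of $\Phi$ is spanned by $v=(2,-2,-1,1)^T$, so any three columns are independent. The vector $x_0=(3,-2,0,0)^T$ satisfies (4) and is the unique sparsest point of $x_0+\mathbb Rv$.

Put $z=x_0-v=(1,0,1,-1)^T$. The derivatives of the weighted cost at $z$ in the directions $\pm v$ are $2w_2\pm(2w_1-w_3-w_4)$. Both are positive whenever $w_2=\max_iw_i$, and in that case $z$ is the unique minimizer.

Unit weights meet this condition. For the weights at $z$ and $i\ne2$, we have $\Sigma\succeq\alpha I+\phi_i\phi_i^T$, so $u_i\le1/(\alpha+1)$. On the other hand, the Cauchy–Schwarz inequality gives

$$u_2\ \ge\ \frac1{\phi_2^T\Sigma\phi_2}\ =\ \frac1{\alpha+(1-2t^2)^2+8t^4}\ \ge\ \frac1{\alpha+1}.$$

Thus $w_2=\max_iw_i$ for every $\alpha>0$ and $q\ge1$. $\qquad\blacksquare$
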